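\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\G}{\mathcal G}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}

\title{The critical leak of a chain of spiking neurons with a steep rate function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the system of spiking neurons on $\Z$ introduced by Ferrari, Galves, Grigorescu and L\"ocherbach. A spike resets the membrane potential of a neuron and adds one unit to each neighbor, and leaks reset each potential at rate $\gamma$. We ask how much leak the network can bear when higher potentials spike faster. Suppose that the spiking rate is $0$ at potential $0$, is $1$ at potential $1$, and lies between $M$ and $bM$ at all higher potentials. We prove that every neuron spikes finitely often if $\gamma\ge 1-c/\sqrt M$. If $\gamma\le 1-C/\sqrt M$ and all potentials are initially positive, then every neuron spikes infinitely often. The constants depend only on $b$. So, as $M\to\infty$ with $b$ fixed, the transition takes place at $\gamma=1$, with a correction of exact order $M^{-1/2}$.
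\end{abstract}

\section{Introduction}

This article concerns the location of the phase transition in an infinite chain of spiking neurons. We want to know how it depends on the shape of the spiking rate function.

The model is a continuous time version of the one in \cite{GL}. Each site of $\Z$ carries a neuron with an integer membrane potential, and a neuron with potential $k$ spikes at rate $\varphi(k)$. It then returns to $0$, while its two neighbors gain one unit. Each neuron is also returned to $0$ by leaks, which arrive at rate $\gamma$.

Ferrari, Galves, Grigorescu and L\"ocherbach \cite{FGGL} treated the case $\varphi(k)=1_{\{k>0\}}$. They showed that there is a critical leak rate $\gamma_c>0$, and that $\gamma_c\le1$ by comparison with a branching process. Metastability for the same rate function was studied in \cite{A,AP}, and a variant on trees in \cite{N}. These works rely on monotonicity or duality. Both tools are lost when $\varphi(2)>\varphi(1)$, because a higher potential is then reset sooner. Linear and sigmoid rate functions were explored by simulation in \cite{RNA}.

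We normalize $\varphi(1)=1$ and ask how large the critical leak can be made by choosing the other rates. Theorem \ref{main} shows that the bound $1$ holds for every bounded rate function with $\varphi(0)=0$, and that steep rate functions attain it in the limit. It also gives the exact order of the gap, which is $\varphi(2)^{-1/2}$ when the rates at potentials $k\ge2$ are comparable. We know of no earlier result which locates the transition on $\Z$ for a graded rate function.

The value $1$ comes from a balance. A spike at potential $1$ creates one unit, and a leak at potential $1$ destroys one. A spike at potential $2$ is a toppling of the abelian sandpile \cite{Dh} and conserves the total. The closest earlier work is that of Maes, Redig and Saada \cite{MRS}, who found a freezing transition for a one-dimensional sandpile with instantaneous avalanches and spin flips. Here avalanches take time, and they waste potential when they collide. This suggests the exponent. With $\delta=1-\gamma$, a colony needs about $1/\delta$ units for its growth to beat its fluctuations, and an avalanche across $n$ sites is disturbed with probability of order $n^2/M$.

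Similar estimates are known for the contact process on $\Z$ near its branching limit, with exponent $2/3$ for long range \cite{BDS} and $1/3$ for rapid stirring \cite{K}. In those models particles move as random walks. In ours an isolated unit makes no fast move at all.

To prove survival we represent each unfinished avalanche by a single empty site, placed in the least favorable way. We evaluate the resulting sandpile with a quadratic functional which topplings increase as long as it is small. The estimates hold for arbitrary input from outside a finite window. This replaces monotonicity in a block construction of the type introduced in \cite{BD}.

Section \ref{sec:def} defines the model and states Theorem \ref{main}. The auxiliary sandpile is built in Section \ref{sec:sand}, and Section \ref{sec:window} proves Theorem \ref{local} on its growth in a finite window. Section \ref{sec:proof} contains the proof of Theorem \ref{main}. In Section \ref{sec:zero} we discuss the case $\varphi(1)=\gamma=0$, where the spike counts are those of an exclusion process.

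\section{Definitions and main result}\label{sec:def}

Let $X_i(t)\in\N=\{0,1,\dots\}$ be the potential of neuron $i\in\Z$ at time $t$, and let $N_i^*$ be the point process of its spikes. We work under the following assumption, with $M\ge1$ and $b\ge1$.

\begin{ass}\label{ass}
$\varphi(0)=0$, $\varphi(1)=1$, and $M\le\varphi(k)\le bM$ for all $k\ge2$.
\end{ass}

We build the process from three independent Poisson clocks at each site $i$.
\begin{itemize}
\item \emph{Leaks} occur at rate $\gamma$ and set $X_i$ to $0$.
\item \emph{Triggers} occur at rate $1$ and make $i$ spike if $X_i=1$.
\item \emph{Fast rings} occur at rate $bM$ and carry uniform marks in $[0,bM]$. They make $i$ spike if $X_i\ge2$ and the mark is at most $\varphi(X_i)$.
\end{itemize}
A spike at $i$ sets $X_i$ to $0$ and adds $1$ to $X_{i-1}$ and $X_{i+1}$. Leaks and triggers are called \emph{slow} rings. A fast ring with mark at most $M$ is called \emph{sure}. The rates are bounded and the range is finite, so this defines a Feller process on $\N^\Z$.

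\begin{theo}\label{main}
For every $b\ge1$ there is $C_b<\infty$ such that the following holds under Assumption \ref{ass}.
\begin{enumerate}
\item[(i)] If $\gamma\ge 1-\dfrac{1}{512\sqrt{bM}}$, then $\E\,N_i^*([0,\infty))<\infty$ for every $i$ and every initial configuration.
\item[(ii)] If $0\le\gamma\le1-\dfrac{C_b}{\sqrt M}$ and $X_i(0)\ge1$ for all $i$, then almost surely every neuron spikes infinitely often. For these $\gamma$ there is also an invariant probability measure which gives no mass to the null configuration.
\end{enumerate}
\end{theo}

\begin{rem}\rm
Part (i) does not use the lower bound $\varphi(k)\ge M$. After a change of time unit, it gives extinction for $\gamma\ge\varphi(1)>0$ for every bounded $\varphi$ with $\varphi(0)=0$. This includes the sigmoid of \cite{RNA}. Our constant $C_b$ is very large, so (ii) concerns large $M$ only. We do not prove that a single critical value separates the two phases. We prove that every change of phase occurs between the two bounds.
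\end{rem}

\section{An auxiliary sandpile}\label{sec:sand}

In this section and the next we assume the condition on $\gamma$ in (ii) and put $\delta=1-\gamma$. The letters $c,C$ denote positive constants which depend only on $b$. We choose, in this order, a small $\rho$, a small $\varepsilon$ and a large $K$, and set
\[
R=\lfloor\sqrt{\rho M}\rfloor,\qquad
L=\begin{cases}\lfloor\varepsilon R\rfloor&\text{if }\gamma\ge1/2,\\ \lfloor\varepsilon R^{1/3}\rfloor&\text{if }\gamma<1/2,\end{cases}
\qquad U=[-R,R],\qquad S=[-L,L].
\]
The condition on $\gamma$ forces $M\ge C_b^2$. Taking $C_b$ large, we may therefore assume that $L$ is as large as we wish and that
\begin{equation}\label{K}
\delta L\ge K .
\end{equation}

We observe only the neurons in $U$. Spikes from outside appear as \emph{inputs}, that is, additions of one unit at $-R$ or $R$. An evolution without inputs is \emph{free}. Put $Y_i=\min(X_i,2)$ for $i\in U$. Put $Y_i=2$ for $i\notin U$, with the convention that these sites never spike. A spike at a site of value $2$ is a \emph{firing}. We regard a trigger at a site of value $1$ as raising the value to $2$ and then firing the site at once.

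A \emph{run} is the interval between two consecutive sites whose value is not $1$. Its \emph{type} is the pair of values at its ends, and its edges inherit this type. Runs of type $00$ are \emph{dry}, and their interior sites are \emph{dry ones}. Delete from $\Z$ all dry ones and all edges of dry runs. The remaining connected components are called \emph{stretches}. Every end of a stretch is a zero, and a stretch may be a single zero. If there is a dry run, exactly two stretches are infinite.

\begin{lem}\label{rule}
\begin{enumerate}
\item[(a)] When $i$ fires, only its two edges change type. The left edge, of type $02$ or $22$, becomes $00$ if the next edge to its left is $00$, and becomes $20$ otherwise. The right edge, of type $20$ or $22$, becomes $00$ if the next edge to its right is $00$, and becomes $02$ otherwise. In particular firings can only shrink stretches.
\item[(b)] Raising a $1$ inside a stretch changes no stretch. Raising a dry one $x$ of a dry run $(p,q)$ merges the run with its two adjacent stretches. The edges of $[p,x]$ become $02$ and those of $[x,q]$ become $20$.
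\item[(c)] A leak at a dry one $x$ creates the stretch $\{x\}$. A leak at a site $x$ of a stretch can only create dry runs having $x$ as an end.
\item[(d)] An input changes no stretch, except that it may attach a dry run and the following stretch to an infinite stretch.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose that $i$ fires. If $Y_{i-1}\ge1$, then $i-1$ has value $2$ afterwards. The left edge becomes $20$, and the rest of its former run keeps its type. If $Y_{i-1}=0$, then $i-1$ takes the value $1$, and the left edge joins the preceding run, which has type $00$ or $20$. The right side is symmetric. The other statements follow directly from the definitions.
\end{proof}

Let $Q\subset U$ be an interval with $|Q|\ge2$ sites. A period of time contains a \emph{sweep} of $Q$ if, for each nearest-neighbor path $x_1,\dots,x_{4|Q|}$ in $Q$, it contains sure rings at $x_1,\dots,x_{4|Q|}$ in this order. A sweep of $Q$ is also a sweep of its subintervals. By a union bound and Chernoff's inequality, the time $\tau$ needed for a sweep satisfies $\P(\tau>t)\le|Q|\,4^{4|Q|}e^{-Mt/2}$. Hence
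\begin{equation}\label{sweep}
\E\tau\le C|Q|/M .
\end{equation}

\begin{lem}\label{push}
Consider a free evolution without slow rings, in which additional firings may occur at any time. Let $[y,z]\subset U$ be part of a stretch with right end $z$.
\begin{enumerate}
\item[(a)] If $[y,z]$ has $k$ edges of type $02$, then after a sweep of $[y,z]$ the right end is at most $z-k$.
\item[(b)] After a sweep of $[y,z]$, no edge of $[y,z]$ has type $22$.
\item[(c)] A finite stretch is reduced to a single zero by two successive sweeps of it. This also holds with inputs, unless the stretch gets attached to an infinite one.
\end{enumerate}
The mirror images of (a) and (b) hold as well.
\end{lem}

\begin{proof}
(a) Call the $02$ edges of the stretch particles. If a particle has no particle immediately to its right, then its right endpoint has value $2$. By Lemma \ref{rule}(a), a firing there moves the particle one step to the right, or absorbs it and moves the end of the stretch one step to the left. Particles may be created, but they disappear only by absorption.

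Let $P_m$ be the right endpoint of the $m$-th particle from the right, with absorbed particles placed at $+\infty$. It is nondecreasing in time. Let $t(m,i)$ be the first time at which $P_m>i$, and put $t(0,i)=0$. Then $t(m,i)=0$ for $i<P_m(0)$, and $t(m,z)=t(m,z-1)$. For the remaining $i<z$, the time $t(m,i)$ is at most that of the first sure ring at $i$ after $\max\{t(m,i-1),t(m-1,i+1)\}$. This is the usual last passage recursion for the exclusion process \cite{Rost}. Follow it backwards from $(k,z)$. Each step lowers $i+2m$ by one, so we obtain a path in $[y,z]$ with at most $3(z-y)+1$ sites. Thus $k$ particles are absorbed during the sweep.

(b) No $22$ edge is ever created. The right end of a $22$ run moves one step to the left whenever it fires, until the run disappears.

(c) After the first sweep every edge of the stretch has type $02$ or $20$. Apply (a) and its mirror image to the second sweep. For inputs use Lemma \ref{rule}(d).
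\end{proof}

The effect of an input can advance by one site only when the last affected site has a trigger or a fast ring. Put $t_*=R/(10bM)$. A Poisson tail bound gives the following.
\begin{equation}\label{cone}
\parbox{0.85\textwidth}{Outside an event of probability $Ce^{-cR}$, determined by the clocks, every evolution with inputs agrees on $S$ with the free evolution during a time $t_*$.}
\end{equation}

We now define the functional. Let $v(x)=(1-x^2/L^2)_+^2$ and $a=10^{-4}L$. For $\xi\in\N^\Z$ put
\[
\Phi(\xi)=\sum_xv(x)\xi_x,\qquad
\Psi(\xi)=\Phi(\xi)+\frac{50}{L^2}\sum_{x,y}v(x)v(y)|x-y|\,\xi_x\xi_y .
\]
Adding a unit at $x$ increases $\Psi$ by
\[
w_\xi(x)=v(x)\Big(1+\frac{100}{L^2}\sum_yv(y)|x-y|\,\xi_y\Big),
\]
which does not depend on $\xi_x$. To \emph{topple} a site with $\xi_x\ge2$ is to move one unit from it to each neighbor.

\begin{lem}\label{psi}
\begin{enumerate}
\item[(a)] Suppose $\Phi(\xi)\le2a$. Then $v\le w_\xi\le2v$, $\Psi(\xi)\le2\Phi(\xi)$, and
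\[
|w_\xi(x+1)-w_\xi(x)|\le \frac CL\max\{\sqrt{v(x)},\sqrt{v(x+1)}\}.
\]
Moreover $w_\xi(x+1)\le e^{-1/L}w_\xi(x)$ for $x\ge L/2$, and symmetrically for $x\le -L/2$.
\item[(b)] Suppose that $\xi$ has zeros at $p<q$ and ones in between, and let $p<x<q$. Let $\xi'$ be obtained by putting ones at $p$ and $q$ and a zero at $p+q-x$. Then
\[
\Psi(\xi')\ge\min\Big\{a,\ \Psi(\xi)+w_\xi(x)+L^{-2}\sum_{|y|<L}u_x(y)\Big\},
\]
where $u_x(y)=\min\{x-p,\,q-x,\,y-p,\,q-y\}_+$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The bracket in $w_\xi$ lies in $[1,1.04]$ and is $0.02/L$-Lipschitz. The function $\sqrt v$ is $2/L$-Lipschitz, and $v(x+1)\le e^{-2/L}v(x)$ for $x\ge L/2$. The claims follow.

(b) Add a unit at $x$ and topple until no site exceeds $1$. It is classical, and is checked by induction on the waves of the avalanche, that the result is $\xi'$ and that $y$ topples $u_x(y)$ times. So it suffices to show that a toppling at $y$ either leaves $\Psi\ge a$ or increases $\Psi$ by at least $L^{-2}1_{\{|y|<L\}}$.

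Let $\zeta$ be the configuration with the two toppling units removed. If $\Phi(\zeta)\ge a$, we are in the first case. Otherwise, with $\Delta$ the discrete Laplacian, the increase is
\[
\Delta w_\zeta(y)+200L^{-2}v(y-1)v(y+1).
\]
For $|y|\ge L$ this is nonnegative, since $w_\zeta(y)=0$. For $|y|<L$ put $s=y/L$. We have $\Delta v(y)\ge(12s^2-4)/L^2$, and $\Delta[v(\cdot)|\cdot-y'|](y)\ge-12/L$ for all $y'\in S$. Hence $L^2$ times the increase is at least
\[
12s^2-4-0.12+200\,v(y-1)v(y+1).
\]
This exceeds $1$ if $s^2\ge1/2$. It also exceeds $1$ if $s^2<1/2$, because then $v(y\pm1)\ge1/5$.
\end{proof}

A \emph{placement} for $Y$ is a configuration $\xi\in\{0,1\}^\Z$ with exactly one zero in each stretch and no other zero. We set
\[
F(Y)=\min\Big\{a,\ \min_{\xi\text{ placement}}\Psi(\xi)\Big\}.
\]
The total variation of $v$ is $2$, and that of $y\mapsto v(y)|x-y|$ is at most $CL$ for $x\in S$. So any two placements for $Y$ satisfy
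\begin{equation}\label{two}
|\Phi(\xi)-\Phi(\xi')|\le2,\qquad |w_\xi(x)-w_{\xi'}(x)|\le Cv(x)/L .
\end{equation}

\begin{lem}\label{F}
\begin{enumerate}
\item[(a)] If $F(Y)<a$, then all placements have $\Phi\le2a$, and there is a dry run. The union of any dry run with its two adjacent stretches is then either disjoint from $[-L/2,L/2]$ or contained in $(-L,L)$.
\item[(b)] $F(Y)$ depends only on the restriction of $Y$ to $S$.
\item[(c)] Firings, triggers, inputs and leaks outside $S$ do not decrease $F$. A leak at $x$ decreases $F$ by at most $Cv(x)$.
\item[(d)] If a dry one of the dry run $(p,q)$ is raised, the new value of $F$ is at least the minimum of $a$ and of $\Psi(\xi)+w_\xi(y)$, over the old placements $\xi$ and $y\in[p,q]$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The first claim follows from \eqref{two}. A union as in the statement contains only two zeros of a placement. If it covered $[0.5L,0.6L]$ or its mirror image, we would have $\Phi>2a$. For the same reason $\Z$ is not a stretch.

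(b) Suppose $F(Y)<a$. Let $z_-$ and $z_+$ be the extreme ends of the dry runs contained in $S$. By (a), the stretches containing $z_\pm$ avoid $[-L/2,L/2]$. By the last claim of Lemma \ref{psi}(a), some minimizing placement has zeros at $z_\pm$, and it has no other zero in $S\setminus[z_-,z_+]$. If $Y'=Y$ on $S$, then $Y'$ has the same dry runs inside $S$, so this placement agrees on $S$ with a placement for $Y'$. Thus $F(Y')\le F(Y)$, and we conclude by symmetry.

(d) Let $y$ be the zero of a new placement in the merged stretch. If $y\le p$, the new placement is an old one with a unit added at $q$. The case $y\ge q$ is symmetric. If $p<y<q$, apply Lemma \ref{psi}(b) to the old placement with zeros at $p$ and $q$.

(c) Firings shrink the set of placements. For triggers use also (d) and Lemma \ref{rule}(b). For inputs and for leaks outside $S$ use (b). Placements always satisfy $w_\xi\le Cv$, which settles a leak at a dry one.

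A leak at a site $x$ of a stretch splits it into at most three pieces. Take a new placement and keep, among its zeros in these pieces, one where $v$ is largest. By Lemma \ref{rule}(c) and the unimodality of $v$, we have $v\le v(x)$ at the other ones. Filling them gives an old placement and increases $\Psi$ by at most $Cv(x)$.
\end{proof}

By (b), $F$ makes sense for configurations of the infinite system. Write $F^{(j)}$ for its translate centered at $j$. Translating a placement by $j$ changes $\Psi$ by at most $C|j|$, so
\begin{equation}\label{shift}
|F^{(j)}-F|\le C|j|\qquad\text{for }|j|\le L .
\end{equation}
Also $F=a$ if all potentials in $S$ are positive, and $F=0$ if they all vanish.

\section{Growth in a finite window}\label{sec:window}

Let $\Lambda=(1+\gamma)(2R+1)$ be the total rate of slow rings in $U$. Put $N=\lceil128\Lambda/\delta\rceil$ and $T=2N/\Lambda$. We say that the window $j+U$ \emph{fails} at time $t$ if $F^{(j)}\ge a/8$ at time $t$ and $F^{(j)}<a/4$ at time $t+T$. Part (ii) of Theorem \ref{main} rests on the following estimate.

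\begin{theo}\label{local}
With the parameters chosen as in Section \ref{sec:sand}, and for any initial configuration, the probability that $m$ given disjoint windows all fail at time $0$ is at most $(Ce^{-c\delta L})^m$.
\end{theo}

Let $\sigma_0<\sigma_1<\cdots$ be the times of the slow rings in $U$. \emph{Step} $n$ is the period $[\sigma_n,\sigma_{n+1})$. Let $\omega_n$ record the site and kind of its slow ring, its duration, and its fast rings in $U$. The $\omega_n$ are i.i.d.

For $x\in\N^U$, let $\mathcal S(x,\omega)$ be the set of states at the end of a step with data $\omega$ started from $x$, over all possible finite sequences of inputs. A sequence $(x_n)$ adapted to a filtration $(\G_n)$ is \emph{admissible} if $x_{n+1}\in\mathcal S(x_n,\omega_n)$, where $\omega_n$ is $\G_{n+1}$-measurable and independent of $\G_n$. The inputs may thus depend on the whole of the current step. Below, the index $n$ means evaluation at $x_n$ for an admissible sequence.

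Define
\[
A_n=\min\{F_{n+1}-F_n,10\}\,1_{\{\text{ring }n\text{ is in }S\}},\qquad
O_n=\min\{F_{n+1}-F_n,1\}\,1_{\{\text{ring }n\text{ is not in }S\}}.
\]
By Lemma \ref{F}(c), $|A_n|\le C$ and $0\le O_n\le1$. For a stretch $I$, put $m(I)=\sum_{x\in I}v(x)$ if $I$ has more than one site, and $m(I)=0$ otherwise. Let $W$ and $B$ be the sums of $m(I)$ over the finite and the infinite stretches respectively. For a dry run, let $k$ be its number of dry ones in $(-L,L)$. Put $\Gamma=L^{-2}\sum k^3$, the sum being over all dry runs.

\begin{lem}\label{step}
We have
\begin{equation}\label{W}
\E[W_{n+1}\mid\G_n]\le C\rho\,(W_n+B_n+\Gamma_n+1),
\end{equation}
and, if $F_n\le a/2$,
\begin{equation}\label{A}
\Lambda\,\E[A_n\mid\G_n]\ge\tfrac14\delta F_n+c\Gamma_n-C(W_n+B_n).
\end{equation}
\end{lem}

\begin{proof}
Consider a dry run $(p,q)$ with $k\ge1$ and adjacent stretches $I=[p',p]$ and $J=[q,q']$, possibly infinite. Put
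\[
Q=[p',q'],\qquad \ell=|Q|,\qquad \mu=m(I)+m(J),\qquad h=L\max_{[p,q]}\sqrt v\le L .
\]
We first show that
\begin{equation}\label{geo}
k^2\min(\ell,h)\le C(k^3+L^2\mu).
\end{equation}
This is clear if $h\le10k$. The function $L\sqrt v$ is $2$-Lipschitz, so $h\le4k$ unless $[p,q]\subset(-L,L)$. If $h>10k$, then $q-p=k+1$, and $L\sqrt v\ge0.4h$ within distance $h/10$ of $[p,q]$. Let $e$ be the number of edges of the longer of $I$ and $J$. Then $L^2\mu\ge ch^2\min(e,h)$ and $\ell\le2e+k+2$, which gives \eqref{geo}. Note also that the sum of $\mu$ over all dry runs is at most $2(W+B)$.

\emph{Proof of \eqref{W}.} Take a finite stretch with $\ell'$ sites, present just after the slow ring. By Lemma \ref{push}(c) and \eqref{sweep}, it contributes to $W_{n+1}$ with probability at most $C\Lambda\ell'/M\le C\rho$. Such a stretch is a single zero, or part of an old stretch, or the set $Q$ of a triggered dry run. The old stretches contribute at most $C\rho(W_n+B_n)$ in total, including when they lie in $Q$.

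The sites of $[p,q]$, for a run with $k\ge1$ and $Q$ finite, contribute at most
\[
\frac{q-p}{\Lambda}\cdot\frac{C\Lambda\ell}{M}\cdot\frac{3kh^2}{L^2}
\le\frac{CR^2}{ML^2}\,k^2\min(\ell,h)\le C\rho\,(k^3/L^2+\mu).
\]
Here we used $\ell h\le3R\min(\ell,h)$ and $(q-p)h\le CRk$. The latter holds because either $q-p=k+1$ or $h\le4k$. Finally, at most two dry runs with $k=0$ contain a dry one and meet $(-L,L)$. They contribute at most $C\rho$.

\emph{Proof of \eqref{A}.} Let $w=w_\xi$ for a minimizing placement $\xi$. By Lemma \ref{F}(c), the rings which are not at dry ones of $(-L,L)$ contribute at least $-C(W_n+B_n)$ to the left side. A leak at a dry one $x$ lowers $F$ by at most $w(x)$.

Consider a trigger at a dry one $x\in(p,q)\cap(-L,L)$. Call the step \emph{complete} if the exceptional event in \eqref{cone} does not occur, and two sweeps of $Q\cap[-2L,2L]$ are finished before the end of the step and within time $t_*$. By \eqref{sweep} and Markov's inequality,
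\begin{equation}\label{incomplete}
\P(\text{the step is not complete})\le C\min(\ell,L)/R\le1/2 .
\end{equation}
We claim that in a complete step
\begin{equation}\label{gain}
F_{n+1}-F_n\ge w(x)-Cv(x)/L+L^{-2}\sum_{|y|<L}u_x(y).
\end{equation}
By \eqref{cone} and Lemma \ref{F}(b),(c), it is enough to prove this for the free evolution at the end of the two sweeps. The stretches other than $Q$ have only shrunk. There are two cases.

Suppose first that $Q\subset[-2L,2L]$. By Lemmas \ref{rule}(b) and \ref{push}, $Q$ has been reduced to one zero lying in $[p'+q-x,\ q'+p-x]$. This zero can be written as $\bar p+\bar q-x$ with $\bar p\in I$ and $\bar q\in J$. So every new placement arises as in Lemma \ref{psi}(b) from an old placement with zeros at $\bar p$ and $\bar q$. Enlarging $(p,q)$ to $(\bar p,\bar q)$ only increases $u_x$. Together with \eqref{two}, this gives \eqref{gain}.

Otherwise $Q$ extends beyond $[-2L,2L]$, say on the left. Then $q'<-L/2$ by Lemma \ref{F}(a). The edges of $[\max(p,-2L),x]$ have become $02$. By Lemma \ref{push}(a), the right end of the merged stretch is at most $q'+p-x$ if $p\ge-2L$. If $p<-2L$, then both the right end and $q'+p-x$ are less than $-L$. Take a new placement with $\Psi<a$. By Lemma \ref{psi}(a), moving its zero in $Q$ to $q'+p-x$ does not increase $\Psi$. Now apply Lemma \ref{psi}(b) with old zeros at $p$ and $q'$. This proves \eqref{gain}.

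In an incomplete step, Lemma \ref{F}(d), Lemma \ref{psi}(a) and \eqref{two} still give
\[
F_{n+1}-F_n\ge w(x)-Cv(x)/L-Ckh/L^2 .
\]
Neither lower bound exceeds $10$, so both hold for $A_n$.

We now sum over the $k$ sites $x$ of the run. We have $\sum_x\sum_{|y|<L}u_x(y)\ge ck^3$. By \eqref{incomplete} and \eqref{geo}, the terms $Ckh/L^2$ cost at most
\[
\frac{Ck^2h\min(\ell,L)}{RL^2}\le\frac{CL}{R}\,\frac{k^2\min(\ell,h)}{L^2}\le C\varepsilon\,(k^3/L^2+\mu).
\]
For small $\varepsilon$ we obtain
\[
\Lambda\,\E[A_n\mid\G_n]\ge(\delta-C/L)\sum_{x\text{ dry one}}w(x)+c\Gamma_n-C(W_n+B_n).
\]
By \eqref{K}, $\delta-C/L\ge\delta/2$. The sum is at least $\Phi(\xi)-W_n-B_n\ge F_n/2-W_n-B_n$. This proves \eqref{A}.
\end{proof}

The infinite stretches need not shrink, since inputs may feed them forever. The next lemma shows that the slow rings outside $S$ make up for them. Let $\beta$ be the maximum of $v$ over the infinite stretches. If $F<a$, then $B\le L\beta$ by Lemma \ref{F}(a).

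\begin{lem}\label{boundary}
Suppose $F_n\le a/2$. Then $\E[O_n+O_{n+1}+O_{n+2}\mid\G_n]$ is at least $c\rho\beta_n/L$. If $\gamma\ge1/2$, it is at least $c\rho^3\beta_n$.
\end{lem}

\begin{proof}
By symmetry we may assume $\beta_n=v(z)>0$, where $z<-L/2$ is the right end of the left infinite stretch. Choose $r=\lfloor cR\rfloor$ and $t_1=Cr/M$ so that $2r\le R$, $6t_1\le t_*$, and two sweeps of $[-2r,0]$ take time at most $t_1$ with probability at least $1/2$. For small $\varepsilon$ we have $L\le r/8$.

Call a step \emph{regular} if its duration lies in $[t_1,2t_1]$ and it contains two such sweeps. This has probability at least $c\rho$. We follow the free evolution started from $x_n$ for at most three regular steps. By \eqref{cone} and Lemma \ref{F}(b), it has the same values of $F$ as the actual evolution, outside an event of negligible probability $Ce^{-cR}$. Let $z(t)$ be the left end of the dry run which initially starts at $z$.

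Require that ring $n$ be a trigger in $[-2r,-r]$ and that step $n$ be regular. If $[-2r,z]$ contains a $2$, that site fires by the end of the first sweep. If not, all sites of $[-2r,z)$ have value $1$, and the trigger causes a firing. In both cases either $z(t)$ moves or a $02$ edge appears. So $z(t)\le z-1$ after the second sweep. By Lemma \ref{psi}(a), $F$ has increased by at least $(1-e^{-1/L})v(z)$. This proves the first bound.

Now let $\gamma\ge1/2$. If $z(t)$ reaches $-L$, every placement agrees on $(-L,L)$ with an initial placement whose zero at $z$ has been filled. So $F$ has increased by at least $v(z)$. If this happens early, we only require the remaining rings among $n+1$ and $n+2$ to lie outside $S$. Otherwise we continue as follows.

After step $n$, the interval $[-2r,-r]$ has no $22$ edge, by Lemma \ref{push}(b). It has no two adjacent zeros, since it lies in a stretch. Require that ring $n+1$ be a leak at a nonzero site $x\in(-2r,-r)$ and that this step be regular. The leak creates a dry run with an end at $x$. The stretch ending at $z(t)$ is now contained in $[x,z(t)]$, and it is preceded by a dry run whose left end is at most $x$. The two sweeps reduce this stretch to a single zero. So all sites of $(x,z(t))$ are dry ones.

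Require finally that ring $n+2$ be a trigger in $[-r/2,-r/4]$ and that this step be regular. The trigger creates at least $L$ edges of type $02$ in $[-r,0]$. By Lemma \ref{push}(a), $z(t)$ passes $-L$.

Each of the three requirements has conditional probability at least $c\rho$, and all three rings lie outside $S$. This proves the second bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{local}]
We first treat one admissible sequence with $F_0\ge a/8$. Let $\lambda=\sqrt{L/R}$, let $C_1$ be twice the constant $C$ in \eqref{A}, and put
\[
Z_n=A_n-\frac{C_1}{\Lambda}(W_{n+1}-W_n)+\frac\lambda3(O_n+O_{n+1}+O_{n+2}).
\]
Suppose $F_n\le a/2$. For small $\rho$, Lemma \ref{step} shows that the first two terms together have conditional mean at least
\[
(\delta F_n/4-C_1L\beta_n-1)/\Lambda .
\]
By Lemma \ref{boundary}, the last term has conditional mean at least $C_1L\beta_n/\Lambda$. Indeed, this requires $L/R\le c\rho^6$ if $\gamma\ge1/2$ and $L^3/R\le c\rho^2$ if $\gamma<1/2$, and both hold for small $\varepsilon$. By \eqref{K} we may assume $\delta a\ge128$. Hence
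\begin{equation}\label{drift}
\E[Z_n\mid\G_n]\ge\frac{\delta a}{128\Lambda}\ge\frac aN\qquad\text{whenever } a/16\le F_n\le a/2 .
\end{equation}

Since $W\le2L$ and $O_n\ge0$, we always have $F_n-F_m\ge\sum_{m\le i<n}Z_i-C$. Also $|Z_n|\le C$ and $\E[Z_n^2\mid\G_n]\le CL/R$. The variables $Z_n-\E[Z_n\mid\G_n]$ form a martingale difference sequence along each residue class modulo $3$. Up to time $3N$ their conditional variances add up to at most $V=CL/\delta$. Freedman's inequality \cite{Fr} bounds the probability that such a martingale ever exceeds $t$ in absolute value by $2\exp(-t^2/(2V+2Ct))$.

Therefore, outside an event of probability $Ce^{-c\delta L}$,
\[
F_n\ge F_m+(n-m)\,a/N-a/50
\]
for all $m<n\le3N$ such that $F_i\in[a/16,a/2]$ for $m\le i<n$. In that case $F$ stays above $a/16$ until it exceeds $a/2$, and it does so by step $N$. Each later excursion below $a/2$ starts above $a/2-C$, so it stays above $a/3$. We have shown that every admissible sequence with $F_0\ge a/8$ satisfies
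\begin{equation}\label{one}
\P(F_n<a/3\text{ for some }N\le n\le3N)\le\pi:=Ce^{-c\delta L}.
\end{equation}

To pass to several windows, define $V_n(x)$ for $n\le3N$ by backward recursion. Put $V_n(x)=1$ if $n\ge N$ and $F(x)<a/3$. In all other cases put
\[
V_{3N}(x)=0,\qquad V_n(x)=\E\sup_{x'\in\mathcal S(x,\omega)}V_{n+1}(x')\quad(n<3N).
\]
Choosing near-maximizers in the countable sets $\mathcal S(x,\omega)$ produces an admissible sequence. So \eqref{one} gives $V_0(x)\le\pi$ whenever $F(x)\ge a/8$.

Now take $m$ disjoint windows in the infinite system, each with $F^{(j)}\ge a/8$ at time $0$. Reveal all clocks outside the windows, and the clocks of each window until its first slow ring. Then reveal the steps of all windows one by one, in the order of their starting times. When a step is about to be revealed, the state $x_n$ of its window is already determined, and its data $\omega_n$ are independent of all that is known.

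Give each window a factor, initially $\pi$. Just before its step $n$ is revealed, replace the factor by $V_n(x_n)$, which cannot increase it. Then replace it by $\sup_{x'\in\mathcal S(x_n,\omega_n)}V_{n+1}(x')$, which preserves its conditional mean. Freeze the factor at $V_n(x_n)$ if $n=3N$, or if $n\ge N$ and $F_n<a/3$. The product of the factors is a supermartingale. Hence the event in \eqref{one} occurs in all $m$ windows with probability at most $\pi^m$.

Finally, suppose that the last slow ring of a window before time $T$ has index $n\in[N,3N]$, and that $F_n\ge a/3$. Then $F\ge a/3-C\ge a/4$ at time $T$. The index falls outside $[N,3N]$ with probability at most $Ce^{-cN}\le Ce^{-c\delta L}$, independently for disjoint windows. If $m$ windows fail, at least half of them fail for the same one of these two reasons. A union bound over subsets completes the proof.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{sec:proof}

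\emph{Part (ii).} By \eqref{shift} we can choose $d=\lfloor ca\rfloor\ge1$ so that $F^{(j)}\ge a/4$ implies $F^{(j\pm d)}\ge a/8$. Let $D=\lceil R/d\rceil$.

Call a site $(j,n)\in\Z\times\N$ with $j+n$ even \emph{good} if $F^{(jDd)}\ge a/8$ at time $nDT$. Call it \emph{closed} if, for some $0\le i<D$, one of the two windows centered at $jDd\pm id$ fails at time $(nD+i)T$. Otherwise call it \emph{open}. If $(j,n)$ is good and open, then $(j\pm1,n+1)$ are good. All sites of level $0$ are good.

Sites of the same level with $|j-j'|\ge6$ use disjoint windows. By Theorem \ref{local} and the Markov property, any $m$ given sites are therefore all closed with probability at most
\[
(CDe^{-c\delta L})^{m/3}.
\]
The bracket is as small as we wish. If $\gamma\ge1/2$, it is at most $C\varepsilon^{-1}e^{-cK}$. If $\gamma<1/2$, it is at most $CRe^{-c\varepsilon R^{1/3}}$.

The contour argument of \cite[Section 10]{Du} uses only a bound of this form. Applied downwards from $k$ consecutive sites of level $n$, it shows that, except with probability $2^{-k}$, one of them is joined to level $0$ by an oriented path of open sites. That site is good. Since $F>0$ requires a positive potential in $S$, we get
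\begin{equation}\label{tight}
\lim_{k\to\infty}\ \sup_n\ \P\big(X_i(nDT)=0\text{ for all }|i|\le k\big)=0 .
\end{equation}

So almost surely some interval $[-k,k]$ contains a positive potential at infinitely many of the times $nDT$. From any such configuration, a given neuron spikes within time $DT$ with probability bounded below, because the neurons on the way to it can spike one after another. By the conditional Borel--Cantelli lemma, every neuron spikes infinitely often.

A positive potential is reset at rate at least $1$, and it increases at rate at most $2bM$. So the laws of $X(t)$ are tight. Let $\nu$ be a limit point of the Ces\`aro averages of the laws at the times $nDT$. It is invariant for the evolution over time $DT$, and by \eqref{tight} it gives no mass to the null configuration. Averaging the evolution of $\nu$ over one period gives an invariant measure. It has the same property, because the null configuration is absorbing.

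\medskip
\emph{Part (i).} Now let $Y_i=\min(X_i,2)$ for all $i\in\Z$. Put $\ell=\max\{8,\lceil\sqrt{bM}\rceil\}$ and $\eta=1/16$. Since $\ell\le8\sqrt{bM}$, the hypothesis gives $1-\gamma\le\eta/(4\ell)$. Define
\[
s_i=\ell^{-2}\sum_j(\ell-|i-j|)_+Y_j,\qquad H_i=Y_i(1-\eta s_i)\in[0,2].
\]
A local change of $Y$ changes the formal sum $H=\sum_iH_i$ by a well-defined amount. Direct computation gives the following.
\begin{itemize}
\item Adding a unit at $i$ changes $H$ by $1-2\eta s_i-\eta/\ell$.
\item Removing a unit at $i$ changes $H$ by $-1+2\eta s_i-\eta/\ell$. This is at most $-1/2$ as long as all values are at most $3$.
\item Toppling a site with $Y_i=2$ changes $H$ by $-\eta\ell^{-2}(2Y_{i-\ell}+2Y_{i+\ell}-4)\le4\eta/\ell^2$.
\end{itemize}
A spike at a site of value $2$ is a toppling, followed by the removal of any units in excess of $2$. A spike at a site of value $1$ is the same, preceded by an addition.

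Thus, if $Y_i=1$, the transitions at $i$ contribute to the drift of $H$ at most
\[
(1-\gamma)(1-2\eta s_i)-(1+\gamma)\frac\eta\ell+\frac{4\eta}{\ell^2}\le-\frac{\eta}{4\ell}.
\]
If $Y_i=2$, they contribute at most $4\eta bM/\ell^2-\gamma\le-1/2$.

Let $H^\theta=\sum_ie^{-\theta|i|}H_i$ with $\theta>0$. A transition at $i$ changes only the $H_j$ with $|j-i|\le\ell+1$. So it changes $H^\theta$ by $e^{-\theta|i|}$ times the change of $H$, up to an error $O(\theta)e^{-\theta|i|}$ whose constant depends only on $\ell$. Transitions at $i$ occur at a bounded rate, and only when $Y_i\ge1$. Hence, for small $\theta$, the drift of $H^\theta$ is at most
\[
-\frac{\eta}{8\ell}\sum_ie^{-\theta|i|}1_{\{Y_i\ge1\}} .
\]
Since $H^\theta$ is bounded and nonnegative, $\int_0^\infty\P(Y_i(t)\ge1)\,dt<\infty$ for every $i$. The spiking rate is at most $bM\,1_{\{Y_i\ge1\}}$, which proves (i). \qed

\section{Discussion of the case $\varphi(1)=\gamma=0$}\label{sec:zero}

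Take $b=1$ and measure time in units of $1/M$. As $M\to\infty$ the slow rings disappear, and we are left with $\varphi(k)=1_{\{k\ge2\}}$ and no leak. The exclusion process seen in Lemma \ref{push} then describes the spike counts. The mechanism is the edge reversal dynamics of \cite{BG}.

For $\sigma\ge0$ let
\[
\mathcal F_\sigma(s)=\P\Big(\max_{u\in\mathbb R}\{\sqrt2\,\sigma\mathcal B(u)+\mathcal A_2(u)-u^2\}\le s\Big),
\]
where $\mathcal B$ is a two-sided Brownian motion and $\mathcal A_2$ is an independent Airy$_2$ process. This function is continuous. We use the following theorem of Chhita, Ferrari and Spohn \cite{CFS}. Suppose that the initial height function of the totally asymmetric simple exclusion process has stationary increments and converges under diffusive scaling to $\sigma\mathcal B$. Then the current $J(t)$ through the origin satisfies $\P(J(t)\ge t/4-2^{-4/3}st^{1/3})\to\mathcal F_\sigma(s)$.

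\begin{prop}
Let $\varphi(k)=1_{\{k\ge2\}}$, $\gamma=0$, and $X_i(0)\ge2$ for all $i$. Then, for every $s\in\mathbb R$,
\[
\lim_{t\to\infty}\P\big(N_0^*([0,t])\ge t/4-2^{-4/3}st^{1/3}\big)=\mathcal F_{1/\sqrt3}(s).
\]
\end{prop}

\begin{proof}
The first spiking times $\tau_i$ are i.i.d.\ exponential. Neighboring neurons spike alternately. Indeed, if $i$ spiked twice with no spike of $i-1$ in between, then $i+1$ would spike twice in between. Repeating this would give an infinite chain of rings going back in time, which almost surely does not exist.

Hence the time $T(i,k)$ of the $k$-th spike of $i$ satisfies, for $k\ge2$,
\[
T(i,k)=\max_{j=i\pm1}T\big(j,\,k-1+1_{\{\tau_j<\tau_i\}}\big)+e(i,k),
\]
where the $e(i,k)$ are i.i.d.\ exponential and independent of the $\tau_i$. Define $T'$ by the same recursion for all $k\ge1$, with $T'(\cdot,0)=0$ and new independent variables $e(i,1)$. These are the jump times of the exclusion process whose initial height function $g$ has increments $g(i+1)-g(i)=\operatorname{sign}(\tau_{i+1}-\tau_i)$. The increments are stationary, centered and $1$-dependent, and adjacent ones have covariance $-1/3$. So $\sigma^2=1-2/3=1/3$.

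Each backward step of the recursion lowers $g(i)+2k$ by one. With probability tending to one, $T(0,k)$ therefore depends on the first spikes only through the sites $|i|\le4k$. It follows that
\[
|T(0,k)-T'(0,k)|\le\max_{|i|\le4k}|\tau_i-T'(i,1)|=O(\log^2k)
\]
in probability. For the last bound, note that in this range the monotone runs of $(\tau_i)$, and the exponential variables involved, are all $O(\log k)$. This error is negligible on the scale $t^{1/3}$.
\end{proof}

\end{document}
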